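\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\e}{\varepsilon}
\newcommand{\para}[1]{\smallskip\noindent{\sf #1}}
\newcommand{\pfend}{\hfill$\Box$\par\smallskip}
\allowdisplaybreaks

\begin{document}

\title{Gaussian Mixture Variational Inference: Global Convergence on the Line and Trapping in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines whether over-parameterization removes the bad local minima of variational inference with Gaussian mixtures whose means and covariances are both learned. The answer is yes in dimension one and no in every other dimension. On the line, for any smooth confining target, the worst error among local minimizers tends to zero as the number of components grows. For generic targets, the Gaussian particle flow of Lambert et al.\ reaches a local minimizer from almost every initial condition. In dimension $d\ge2$ we give a fixed strongly log-concave target, with condition number arbitrarily close to one, that traps the flow for every number of components. Started from a small random perturbation of any Gaussian, the flow converges with high probability to a mixture that agrees with the best single Gaussian in $d-1$ coordinates. Its error stays bounded away from zero, although the optimal error tends to zero. One step of the proof on the line treats the mixture as a multi-kernel gradient estimator.
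\end{abstract}

{\em Keywords}. variational inference, Gaussian mixtures, over-parameterization, local minima, Bures--Wasserstein gradient flow, multi-kernel weights, heat equation

\section{Introduction}\label{sec:intro}

\IEEEPARstart{S}{uppose} a learner knows a posterior density $\pi\propto e^{-V}$ on $\R^d$ only through its potential $V$. It approximates $\pi$ by a mixture $q=\frac1N\sum_{i=1}^N\phi_i$, where $\phi_i$ is the Gaussian density with mean $m_i$ and covariance $\Sigma_i$. The parameter $\theta=(m_i,\Sigma_i)_{i\le N}$ is adjusted by descending
\[
F_N(\theta)=\KL(q\|\pi)=\int r\,q\,dy,\qquad r=\log\frac q\pi .
\]
If $N$ is large enough, does descent end at a good approximation of $\pi$?

The continuous-time form of this descent is the {\em Gaussian particle flow} of Lambert, Chewi, Bach, Bonnabel and Rigollet \cite[Sec.~5]{LCB22}:
\begin{equation}\label{eq:flow}
\begin{split}
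\dot m_i&=-\E_i[\nabla r],\\
\dot\Sigma_i&=-\E_i[\nabla^2r]\,\Sigma_i-\Sigma_i\,\E_i[\nabla^2r].
\end{split}
\end{equation}
Here $\E_i$ denotes expectation under $\phi_i$. The case $N=1$ is well understood. If $\nabla^2V\succeq\alpha I$ with $\alpha>0$, and $\hat\pi$ is the Gaussian that minimizes $F_1$, then by \cite[Corollary~3]{LCB22}
\begin{equation}\label{eq:single}
W_2(q_t,\hat\pi)\le e^{-\alpha t}\,W_2(q_0,\hat\pi)
\end{equation}
in the Wasserstein distance $W_2$.

For $N\ge2$, the evidence in \cite{LCB22} is experimental. With a fixed common variance, Huix et al.\ \cite{HKDM24} prove that the gradient tends to zero along gradient descent. They also show that the {\em global} minimum is $O(\log N/N)$ when $\pi$ is a suitable continuous mixture. The latter bound is extended to learned isotropic variances in \cite{PLK25}. These results leave open how good the local minimizers of $F_N$ and the limits of \eqref{eq:flow} are.

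\subsection*{Main Idea: The Stability of Wide Kernels}

Krishnamurthy and Yin \cite{KY20} study a learner that sees gradients only at points it did not choose. Their multi-kernel algorithm averages these gradients with normalized kernel weights. As the kernels shrink, the average recovers the gradient at the desired point, whatever the density of the sampling points.

A Gaussian mixture carries weights of the same kind,
\[
\gamma_i(y)=\frac{\phi_i(y)}{\sum_{l=1}^N\phi_l(y)},\qquad i=1,\dots,N,
\]
with the means as sampling points. Let $\FI=\int|\nabla r|^2q\,dy$ denote the relative Fisher information. We show that at every critical point of $F_N$,
\begin{equation}\label{eq:main}
\boxed{\ \FI\le\int\Big|\nabla V(y)-\sum_{i=1}^N\gamma_i(y)\nabla V(m_i)\Big|^2q(y)\,dy.\ }
\end{equation}
The right side is the error of the multi-kernel gradient estimate. It is small if the kernels are narrow, wherever they are located. So a critical point can be bad only if it retains wide kernels.

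Since the widths are learned, we must decide whether wide kernels can be stable. The weights $\gamma_i$ appear here too. The Hessian of $F_N$ contains the mean square of a multi-kernel average of the parameter perturbations, and this term is positive definite as soon as the kernels are distinct.

\subsection*{Discussion}

(i) For $d=1$, every local minimizer is good when $N$ is large (Theorem~\ref{thm:line}). The target may be multimodal. For generic targets, \eqref{eq:flow} converges to a local minimizer from almost every initial condition.

(ii) For $d\ge2$, there is one strongly log-concave target for which $F_N$ has a strict local minimizer with error at least $\Delta>0$ for all $N$ (Theorem~\ref{thm:trap}). The flow converges to such a minimizer with high probability under small random initialization. Bad local minima also exist when the mixture weights are learned (Corollary~\ref{cor:weights}).

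(iii) The objective is convex in the mixing measure, a property often used to explain the benefit of over-parameterization \cite{CB18}. By (ii), it does not make the landscape benign at any finite $N$. An arbitrarily small penalty on the covariances does, for large $N$ (Proposition~\ref{prop:penalty}).

(iv) To our knowledge, earlier accounts of failure in mixture variational inference concern mode collapse on multimodal targets; see \cite{SGL24}. The targets in (ii) have one mode.

\subsection*{Related Examples}

The corresponding question for maximum likelihood has received more attention. Bad local maxima for separated mixtures are constructed in \cite{JZB16}. Over-parameterization gives global convergence for separated mixtures in \cite{ZXFD25}, and for univariate mixtures with free weights in \cite{BB26}. In these works the component variance is known and the target is itself a finite mixture.

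Several tools used below come from other settings. Splitting coincident components is studied in \cite{FAA02}, and the role of the heat equation in over-fitted Gaussian mixtures in \cite{HN16}. The scarcity of multiple zeros for the heat equation on the line goes back to Sturm; see \cite{Ang88}. Our estimate near saddle points adapts the coupling argument of \cite{JGN17}. A preference for low rank under small initialization is known in matrix factorization \cite{LLL21}.

\subsection*{Organization}

Sec.~\ref{sec:informal} explains the role of the dimension informally. Sec.~\ref{sec:line} derives the multi-kernel identities and proves convergence on the line. Sec.~\ref{sec:trap} proves trapping for $d\ge2$. Sec.~\ref{sec:examples} treats learned weights and penalized covariances.

\section{Informal Convergence Analysis of the Particle Flow}\label{sec:informal}

This section gives intuition only and is not used in the proofs. Let $u(m,\Sigma)$ be the mean of $r$ under the Gaussian with parameters $(m,\Sigma)$. At an equilibrium of \eqref{eq:flow}, each component sits at a critical point of $u$. The function $u$ solves the heat equation $\nabla_\Sigma u=\frac12\nabla_m^2u$, and it is constant only if $q=\pi$.

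\subsubsection{The Line} For $d=1$, a nonconstant solution of the heat equation has isolated critical points. If many components are wide, then many of them must coincide. But a large group of coincident components can be split so as to change one higher moment of $q$ in either direction, leaving the lower moments fixed. One of the two directions decreases $F_N$.

\subsubsection{The Plane} For $d=2$, wide components need not coincide. They can differ in a coordinate $v$ while sharing one wide marginal in the other coordinate $x$.

Let the target be a product that is skewed in $v$, and symmetric with light tails in $x$. A cluster of components then separates exponentially fast along $v$. Along $x$ it has no linear instability. Once the components differ in $v$, the weights $\gamma_i$ distinguish them. Perturbations along $x$ can no longer cancel in the multi-kernel average, so each has a positive second-order cost. The $x$-marginal is now locked, however many components there are.

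\section{Convergence Analysis on the Line}\label{sec:line}

We first state the assumptions and derive identities valid in every dimension. We then specialize to $d=1$.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $V$ is $C^\infty$ and each of its derivatives of order at least two is bounded. Write $\beta=\sup_y\|\nabla^2V(y)\|$.
\item\label{A2} For some $a_0,b_0>0$ and all $y,y'$,
\[
(y-y')\cdot(\nabla V(y)-\nabla V(y'))\ge a_0|y-y'|^2-b_0 .
\]
\item\label{A3} $d=1$, and for every $N$ the following holds. All critical points of $F_N$ are nondegenerate, and every local minimizer has $N$ distinct components.
\end{enumerate}

\subsubsection*{Discussion of Assumptions}
\ref{A2} holds for the sum of a strongly convex function and a Lipschitz function. It implies $V(y)\ge c|y|^2-C$ and $y\cdot\nabla V(y)\ge c|y|^2-C$. Here and below, $c$ and $C$ are positive constants that may change from line to line.

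By \cite{CGW10}, the last bound together with a lower bound on $\nabla^2V$ implies a logarithmic Sobolev inequality. Thus under \ref{A1} and \ref{A2}, for all $q$,
\begin{equation}\label{eq:lsi}
\KL(q\|\pi)\le C\,\FI .
\end{equation}
\ref{A3} is needed only for statements about the flow. Proposition~\ref{prop:generic} shows that it is generic.

\subsection{Multi-kernel Identities}

The first lemma allows arbitrary positive weights, with $q=\sum_iw_i\phi_i$, $\gamma_i=w_i\phi_i/q$ and $F=\KL(q\|\pi)$. Elsewhere $w_i=1/N$ unless stated otherwise.

Consider the line $(m_i+ta_i,\Sigma_i+tB_i)_{i\le N}$, where each $B_i$ is symmetric. Put
\[
\D_i=a_i\cdot\nabla+\tfrac12B_i:\nabla^2,\qquad S_i=\partial_t\log\phi_i\big|_{t=0},
\]
where $B:\nabla^2=\sum_{j,k}B_{jk}\partial_j\partial_k$. The score $S_i$ is a polynomial in $y$. It vanishes identically only if $a_i=0$ and $B_i=0$.

\begin{lemma}\label{lem:deriv}
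Assume \ref{A1} and \ref{A2}. Then $F$ is smooth, and along the above line
\begin{align}
F'(0)&=\sum_iw_i\E_i[\D_ir],\label{eq:first}\\
F''(0)&=\sum_iw_i\E_i[\D_i^2r]+\int\Big(\sum_i\gamma_iS_i\Big)^2q\,dy.\label{eq:second}
\end{align}
The sublevel sets of $F_N$ are compact subsets of $\{\theta:\Sigma_i\succ0\text{ for all }i\}$.
\end{lemma}

\para{Proof.} Locally uniformly in $\theta$, each derivative of $q$ in $(\theta,y)$ is bounded by $q$ times a polynomial in $y$. Also $r$ and its derivatives grow at most polynomially. This justifies differentiation under the integral and integration by parts. We get
\[
F'=\int r\,\partial_tq,\qquad F''=\int r\,\partial_t^2q+\int\frac{(\partial_tq)^2}q .
\]
The heat equation gives $\partial_t\phi_i=\D_i^*\phi_i$, with $\D_i^*$ the adjoint of $\D_i$. Moreover $\partial_tq=q\sum_i\gamma_iS_i$. This proves \eqref{eq:first} and \eqref{eq:second}.

Up to a constant, $F_N=\int Vq-h(q)$, where $h$ is the differential entropy. We have $h(q)\le\frac d2\log\int|y|^2q+C$. So on a sublevel set the second moment of $q$ is bounded above and $h(q)$ is bounded below. The first fact bounds all $m_i$ and $\Sigma_i$. The second, with $h(q)\le\log N+\frac1N\sum_ih(\phi_i)$, bounds each $\det\Sigma_i$ away from zero. \pfend

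By \eqref{eq:first}, the flow \eqref{eq:flow} reads
\begin{equation}\label{eq:M}
\dot\theta=-M(\theta)\nabla F_N(\theta).
\end{equation}
The operator $M(\theta)$ acts on block $i$ by $(a,B)\mapsto N(a,\,2B\Sigma_i+2\Sigma_iB)$. It is smooth, symmetric and positive definite. Hence $F_N$ is nonincreasing along the flow, and solutions exist for all $t\ge0$.

\begin{lemma}\label{lem:indep}
Let $\phi_1,\dots,\phi_n$ be distinct Gaussian densities on $\R$. If $\sum_iP_i\phi_i\equiv0$ for polynomials $P_i$, then every $P_i$ is zero.
\end{lemma}

\para{Proof.} Among the indices with $P_i\ne0$, take those of largest variance, and among these the one of largest mean. Its term dominates all others as $y\to+\infty$. \pfend

\begin{lemma}\label{lem:mk}
Assume \ref{A1} and \ref{A2}, and let $\theta$ be a critical point of $F_N$. For any affine vector fields $g_1,\dots,g_N$,
\begin{equation}\label{eq:orth}
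\int\Big(\sum_i\gamma_ig_i\Big)\cdot\nabla r\;q\,dy=0 .
\end{equation}
Inequality \eqref{eq:main} holds, and
\begin{equation}\label{eq:sum}
\FI=\frac1N\sum_{i=1}^Ne_i,\qquad e_i=\E_i\big[(\nabla V-\nabla V(m_i))\cdot\nabla r\big].
\end{equation}
For every index set $A$,
\begin{equation}\label{eq:subset}
\frac1N\sum_{i\in A}|e_i|\le\beta\Big(\frac1N\sum_{i\in A}\tr\Sigma_i\Big)^{1/2}\FI^{1/2}.
\end{equation}
\end{lemma}

\para{Proof.} By \eqref{eq:first}, $\E_i[\nabla r]=0$ and $\E_i[\nabla^2r]=0$. Gaussian integration by parts gives $\E_i[\nabla r\,(y-m_i)^\top]=\E_i[\nabla^2r]\Sigma_i=0$. Thus $\E_i[g_i\cdot\nabla r]=0$, and averaging over $i$ gives \eqref{eq:orth}.

Next, $\nabla\log q=\sum_i\gamma_i\nabla\log\phi_i$, and each $\nabla\log\phi_i$ is affine. Apply \eqref{eq:orth} with $g_i=\nabla\log\phi_i+\nabla V(m_i)$ to obtain
\[
\FI=\int\Big(\nabla V-\sum_i\gamma_i\nabla V(m_i)\Big)\cdot\nabla r\;q\,dy .
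\]
This is \eqref{eq:sum}. The Cauchy--Schwarz inequality gives \eqref{eq:main} and \eqref{eq:subset}. \pfend

\subsection{Global Convergence of the Flow on the Line}

Let $\eta_N(V)$ be the supremum of $F_N$ over all of its local minimizers.

\begin{theorem}\label{thm:line}
Let $d=1$ and assume \ref{A1} and \ref{A2}.
\begin{enumerate}
\item $\eta_N(V)\to0$ as $N\to\infty$. The supremum of $\FI$ over the local minimizers also tends to zero.
\item Assume also \ref{A3}. For every $N$ and Lebesgue almost every initial condition, the flow \eqref{eq:flow} converges to a local minimizer. In particular $\lim_{t\to\infty}\KL(q_t\|\pi)\le\eta_N(V)$.
\end{enumerate}
\end{theorem}

Let $C_b^\infty$ be the Fr\'echet space of smooth functions on $\R$ that are bounded together with all their derivatives. A set is {\em residual} if it contains a countable intersection of open dense sets. By Baire's theorem it is then dense.

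\begin{proposition}\label{prop:generic}
Let $d=1$ and let $V_0$ satisfy \ref{A1} and \ref{A2}. Then $V_0+\psi$ satisfies \ref{A1}--\ref{A3} for a residual set of $\psi\in C_b^\infty$.
\end{proposition}

\subsubsection*{Outline of Proof}
Write $\phi_{m,s}$ for the Gaussian density with mean $m$ and variance $s$, and set
\begin{equation}\label{eq:u}
u(m,s)=\int r(y)\,\phi_{m,s}(y)\,dy .
\end{equation}
Lemma~\ref{lem:zeros} bounds the number of positions that wide components can occupy. Lemma~\ref{lem:split} bounds the number of components at each position. Together with \eqref{eq:subset} they give statement~1 of the theorem. Statement~2 follows from Lemma~\ref{lem:saddle}.

\subsection{Proof of Theorem \ref{thm:line}}

\begin{lemma}\label{lem:zeros}
Let $r_n$ be continuous functions on $\R$ with $|r_n(y)|\le C(1+y^2)$ that converge locally uniformly to a nonconstant function $r$. Define $u_n$ and $u$ by \eqref{eq:u}. Let $\mathcal C\subset\R\times(0,\infty)$ be compact. Then there is an integer $k$ such that for all large $n$:
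\begin{enumerate}[label=(\roman*)]
\item at each point of $\mathcal C$, $\partial_m^pu_n\ne0$ for some $1\le p\le k$;
\item the system $\partial_mu_n=\partial_m^2u_n=0$ has at most $k$ solutions in $\mathcal C$.
\end{enumerate}
\end{lemma}

\para{Proof.} Formula \eqref{eq:u} defines holomorphic functions on $\{(m,s)\in\mathbb C^2:\operatorname{Re}s>0\}$. By dominated convergence $u_n\to u$ locally uniformly there, and so do all derivatives.

Let $f=\partial_mu$. For real $s>0$, the entire function $f(\cdot,s)$ is not identically zero, because Gaussian convolution is injective on tempered distributions. So at each point of $\mathcal C$ some $\partial_m^pu$ with $p\ge1$ is nonzero. Compactness gives (i).

We claim that each zero $(m_0,s_0)\in\mathcal C$ of the map $(f,\partial_mf)$ is isolated in $\mathbb C^2$. If not, the zero set contains a complex curve through that point. The curve is not the line $s=s_0$, since $f(\cdot,s_0)\not\equiv0$. Hence it contains a piece of a holomorphic graph $m=\mu(s)$. Near this piece,
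\[
f=(m-\mu(s))^pf_1
\]
with $p\ge2$ and $f_1$ not identically zero on the graph. Then $\partial_m^2f$ vanishes to order exactly $p-2$ along the graph, whereas $\partial_sf$ vanishes to order at least $p-1$. This contradicts $\partial_sf=\frac12\partial_m^2f$.

So $(f,\partial_mf)$ has finitely many zeros in $\mathcal C$. Surround each by a closed ball in $\mathbb C^2$ that contains no other zero. We use Rouch\'e's theorem for holomorphic maps \cite{Llo79}: if $|G-G_0|<|G_0|$ on the boundary of a ball, then $G$ and $G_0$ have the same finite number of zeros inside, counted with multiplicity. For large $n$, the map $(\partial_mu_n,\partial_m^2u_n)$ therefore has a bounded number of zeros in these balls. By uniform convergence it has none in the rest of $\mathcal C$. \pfend

\begin{lemma}\label{lem:split}
For each $p\ge1$ there is an integer $n_p$, depending only on $p$, with the following property. If $d=1$ and a local minimizer of $F_N$ has at least $n_p$ components equal to $\phi_{m,s}$, then $\partial_m^pu(m,s)=0$.
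\end{lemma}

\para{Proof.} Let $\He_l$ be the Hermite polynomials for the standard Gaussian. The Gauss--Hermite rule with $p$ distinct nodes $z_j$ and weights $\omega_j>0$ satisfies $\sum_j\omega_j\He_l(z_j)=0$ for $1\le l\le p$. The Jacobian of these $p$ sums in the nodes is $(l\,\omega_j\He_{l-1}(z_j))_{l,j}$, which is invertible.

Replace the weights by nearby rational numbers. By the implicit function theorem we can move the nodes so that the first $p-1$ sums vanish and the last is nonzero with a prescribed sign. Clear denominators and repeat nodes accordingly. For either sign we obtain real numbers $z_1,\dots,z_{n_p}$ such that $\sum_j\He_l(z_j)=0$ for $1\le l<p$, while $\sigma=\sum_j\He_p(z_j)$ has that sign.

Now replace $n_p$ copies of $\phi_{m,s}$ by $\phi_{m+tz_j,\,s-t^2}$. Taking Fourier transforms and using the generating function of the $\He_l$ gives
\[
\partial_t^l\phi_{m+tz,\,s-t^2}\big|_{t=0}=\He_l(z)\,\partial_m^l\phi_{m,s}.
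\]
So the $t$-derivatives of $q$ of orders $1,\dots,p-1$ vanish at $t=0$, and the one of order $p$ is $(\sigma/N)\partial_m^p\phi_{m,s}$. By the chain rule,
\[
F_N(t)=F_N(0)+\frac{\sigma\,t^p}{N\,p!}\,\partial_m^pu(m,s)+O(t^{p+1}).
\]
Both signs of $\sigma$ are available, so local minimality forces $\partial_m^pu(m,s)=0$. \pfend

\para{Proof of statement 1.} Constants in this proof do not depend on $N$.

{\em Step 1. Bounds at critical points.} Take $g_i=(\log\phi_i)'$ and then $g_i(y)=y$ in \eqref{eq:orth}. After integration by parts,
\[
\int\frac{(q')^2}q=\int V''q\le\beta,\qquad\int yV'q=1 .
\]
The first relation gives $\sup q\le\int|q'|\le\sqrt\beta$, and a uniform H\"older bound on $\sqrt q$. The second gives $\frac1N\sum_i(m_i^2+s_i)=\int y^2q\le C$, where $s_i$ is the variance of $\phi_i$.

It follows that $\int q\log^2q\le C$. Indeed, $|\log q|\le|y|+C$ where $q\ge e^{-|y|}$, and $q\log^2q\le Ce^{-|y|/2}$ elsewhere.

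Put $Z=(y-m_i)/\sqrt{s_i}$. By \ref{A2}, the relation $\E_i[(y-m_i)r']=0$ and integration by parts,
\begin{align*}
a_0s_i-b_0&\le\E_i[(y-m_i)V']=\E_i[(1-Z^2)\log q]\\
&\le\big(2\,\E_i[\log^2q]\big)^{1/2}.
\end{align*}
Therefore $\frac1N\sum_is_i^2\le C$.

For $R\ge1$ let $\mathcal C_R=[-R,R]\times[1/R,R]$, and let $A$ be the set of $i$ with $(m_i,s_i)\in\mathcal C_R$. At most a fraction $C/R$ of the components have $|m_i|>R$ or $s_i>R$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:outside}
\frac1N\sum_{i\notin A}s_i\le\frac1R+\frac C{\sqrt R}.
\end{equation}

{\em Step 2. A bad minimizer has many wide components.} By \eqref{eq:lsi} it suffices to prove the claim about $\FI$. Suppose that along a sequence $N\to\infty$ there are local minimizers $q_N$ with $\FI\ge\iota>0$. Fix $R$ so that the right side of \eqref{eq:outside} is at most $\iota/(4\beta^2)$. By \eqref{eq:subset}, the indices outside $A$ contribute at most $\FI/2$ to \eqref{eq:sum}. Hence
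\begin{equation}\label{eq:inside}
\frac1N\sum_{i\in A}e_i\ge\frac{\FI}2\ge\frac\iota2 .
\end{equation}
Applying \eqref{eq:subset} to $A$ now gives $|A|/N\ge\iota/(4\beta^2R)$.

{\em Step 3. Passage to the limit.} The last bound implies $q_N(y)\ge ce^{-Cy^2}$. So $r_N=\log(q_N/\pi)$ satisfies $|r_N|\le C(1+y^2)$. By the H\"older bound, a subsequence of $r_N$ converges locally uniformly to a function $r$.

If $r$ were constant, we could write
\[
e_i=-\int\big[(V'-V'(m_i))\phi_i\big]'\,(r_N-r)\,dy .
\]
This tends to zero uniformly in $i\in A$, contrary to \eqref{eq:inside}. So $r$ is nonconstant and Lemma~\ref{lem:zeros} applies to $\mathcal C_R$.

Each component solves $\partial_mu_N=\partial_m^2u_N=0$. By (ii), some point of $\mathcal C_R$ carries at least $|A|/k$ components. For large $N$ this exceeds $\max_{p\le k}n_p$. Lemma~\ref{lem:split} then contradicts (i). \pfend

The next lemma holds in every dimension.

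\begin{lemma}\label{lem:saddle}
Let $\theta^*$ be a critical point of $F_N$ whose Hessian has a negative eigenvalue. There is a neighborhood $B$ of $\theta^*$ such that, for all $T\ge0$, the initial conditions whose trajectories stay in $B$ throughout $[0,T]$ have Lebesgue measure at most $Ce^{-cT}$.
\end{lemma}

\para{Proof.} Use the inner product defined by $M(\theta^*)^{-1}$. The linearization $J=-M(\theta^*)\nabla^2F_N(\theta^*)$ of \eqref{eq:M} is then self-adjoint. Let $\lambda$ be its smallest positive eigenvalue. Choose a ball $B$ on which the Jacobian of the vector field is within $\lambda/4$ of $J$.

Let $\chi$ be the difference of two trajectories in $B$. Split it as $\chi_++\chi_-$ according to the positive and the nonpositive eigenvalues of $J$. Put $\Phi=|\chi_+|^2-|\chi_-|^2$. While $\Phi\ge0$,
\[
\dot\Phi\ge2\lambda|\chi_+|^2-\tfrac\lambda2|\chi|^2\ge\lambda|\chi_+|^2\ge\lambda\Phi .
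\]
If $\chi_-(0)=0$, this gives $|\chi(0)|\le e^{-\lambda T/2}\operatorname{diam}B$. So the set in question meets each line parallel to a fixed unstable eigenvector in a set of at most this diameter. Fubini's theorem completes the proof. \pfend

\para{Proof of statement 2.} By \ref{A3}, each sublevel set contains finitely many critical points. The limit set of a trajectory is connected and consists of critical points, so every trajectory converges. If the limit is not a local minimizer, its Hessian has a negative eigenvalue. From some integer time on, the trajectory then stays in the neighborhood of Lemma~\ref{lem:saddle}. The points that stay there forever form a null set. So do their preimages under the flow at integer times. \pfend

\subsection{Proof of Proposition \ref{prop:generic}}

Adding $\psi\in C_b^\infty$ preserves \ref{A1} and \ref{A2}. Fix $n$, positive rational weights $w_1,\dots,w_n$ with sum one, and $j\le n$. Let $F^w(\xi)$ be the objective for these weights, where $\xi\in\R^{2n}$ lists $n$ {\em distinct} pairs $(m_i,s_i)$. The vector
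\begin{equation}\label{eq:vec}
\big(\nabla F^w(\xi),\ \E_j[r''']\big)\in\R^{2n+1}
\end{equation}
is affine in $\psi$. Up to nonzero factors, its linear part integrates $\psi$ against $\phi_i'$, $\phi_i''$ $(i\le n)$ and $\phi_j'''$. These functions are linearly independent by Lemma~\ref{lem:indep}.

Thus each $\xi$ has a compact neighborhood $\Xi$ and functions $\psi_1,\dots,\psi_{2n+1}$ on whose span the linear part is invertible, at all points near $\Xi$. Countably many such neighborhoods cover all $\xi$.

Call $\psi$ {\em exceptional} if $F^w$ has a critical point in $\Xi$ that is degenerate or has $\E_j[r''']=0$. The exceptional set is closed. To see that it has empty interior, fix any $\psi_0$ and consider $\psi_0+\sum_lc_l\psi_l$ with $c\in\R^{2n+1}$.

For each $\xi\in\Xi$, exactly one $c$ makes \eqref{eq:vec} vanish, and it depends smoothly on $\xi$. These values of $c$ form a null set, since $\xi$ has only $2n$ coordinates. Also $(\xi,c)\mapsto\nabla F^w(\xi)$ is a submersion. By the parametric transversality theorem \cite[Ch.~2]{GP74}, zero is a regular value of $\xi\mapsto\nabla F^w(\xi)$ for almost every $c$. Hence almost every $c$ is non-exceptional.

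Let $\psi$ avoid all of these countably many closed nowhere dense sets. Take a critical point of $F_N$ and group equal components into clusters of sizes $Nw_1,\dots,Nw_n$. The cluster parameters form a critical point of $F^w$.

Split the tangent space into directions that are constant on each cluster and directions that sum to zero on each cluster. For the latter, $\sum_i\gamma_iS_i=0$. By \eqref{eq:second}, the Hessian has no cross terms between the two subspaces. On the first it equals $\nabla^2F^w$, which is nondegenerate. On the second, since $\E_j[r'']=0$, cluster $j$ contributes
\[
\frac1N\sum_{i\in\text{cluster }j}\Big(a_iB_i\,\E_j[r''']+\tfrac14B_i^2\,\E_j[r'''']\Big).
\]
As $\E_j[r''']\ne0$, this form is nondegenerate. It is indefinite if the cluster has at least two members. This proves \ref{A3}. \pfend

\section{Trapping of the Flow in Higher Dimensions}\label{sec:trap}

\subsection{Main Result}

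Let $d\ge2$ and write $y=(x,v)\in\R^{d-1}\times\R$. We need one further assumption.

\begin{enumerate}[label=(A\arabic*),start=4]
\item\label{A4} $V(x,v)=U(x)+W(v)$ and $\nabla^2V\succeq\alpha I$ with $\alpha>0$. The function $U$ is even and not quadratic. Let $g$ be the Gaussian that minimizes $\KL(\cdot\|\pi_U)$, where $\pi_U\propto e^{-U}$. For all symmetric $B$,
\[
\E_g\big[(B:\nabla^2)^2U\big]\ge0 .
\]
\end{enumerate}

Strong convexity implies \ref{A2}. By \eqref{eq:single}, $g$ is the only critical Gaussian for $\pi_U$, so it is centered. Let $\Gamma$ be its covariance and set
\[
\Delta=\KL(g\|\pi_U)>0 .
\]

The initialization is as follows. Let $\bar\theta$ consist of $N$ copies of an arbitrary Gaussian. Put $\theta(0)=\bar\theta+\e\,\omega$. The random vector $\omega$ has a bounded, compactly supported density on the space of all means and symmetric matrices, whose dimension is $D=Nd(d+3)/2$.

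\begin{theorem}\label{thm:trap}
Assume \ref{A1} and \ref{A4}, and let $W$ satisfy \ref{A3}. Fix any $N$, $\bar\theta$ and law of $\omega$. There is a constant $C$ such that, for all small $\e$, with probability at least $1-C\e$ the flow \eqref{eq:flow} converges to a point $\theta^*$ with the following properties.
\begin{enumerate}
\item $\nabla^2F_N(\theta^*)$ is positive definite.
\item Every component has the form $g(x)\,\phi_{\mu_i,s_i}(v)$.
\item $\Delta\le F_N(\theta^*)\le\Delta+\eta_N(W)$.
\end{enumerate}
In contrast, $\min F_N\to0$ as $N\to\infty$.
\end{theorem}

{\em Remarks}. (i) For $0<\delta<1$ take
\begin{equation}\label{eq:example}
U(x)=\sum_{j=1}^{d-1}\Big(\frac{x_j^2}2+\delta\cos x_j\Big),\quad W(v)=\frac{v^2}2+\psi(v).
\end{equation}
By Proposition~\ref{prop:generic} we can choose $\psi$ with $|\psi''|\le\delta$ so that $W$ satisfies \ref{A3}. Here $\Gamma=sI$, where $1/s=1-\delta e^{-s/2}$. The expectation in \ref{A4} equals $\delta e^{-s/2}\sum_jB_{jj}^2\ge0$. So the theorem applies with $(1-\delta)I\preceq\nabla^2V\preceq(1+\delta)I$. The gap $\Delta$ is proportional to $d-1$.

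(ii) For $d=2$, the inequality in \ref{A4} holds whenever $U''$ is nondecreasing in $|x|$. Indeed, $\E_g[U'''']=\Gamma^{-2}\operatorname{Cov}_g(x^2,U'')\ge0$.

(iii) For each fixed $N$, the minimizer $\theta^*$ is nondegenerate. It therefore persists under small perturbations of $V$ that break the symmetry and the product form.

\subsection{Proof of Theorem \ref{thm:trap}}

Write
\[
m_i=\begin{pmatrix}a_i\\ \mu_i\end{pmatrix},\qquad
\Sigma_i=\begin{pmatrix}\Gamma+B_i&c_i\\ c_i^\top&s_i\end{pmatrix}.
\]
Thus $\theta=(\xi,\zeta)$ with $\xi=(\mu_i,s_i)_{i\le N}$ and $\zeta=(a_i,B_i,c_i)_{i\le N}$. Let $F^W(\xi)$ be the one-dimensional objective for the potential $W$. The next lemma holds for any positive weights.

\begin{lemma}\label{lem:transverse}
Assume \ref{A1} and \ref{A4}. For every $\xi$,
\[
F(\xi,0)=\Delta+F^W(\xi),\qquad\nabla_\zeta F(\xi,0)=0 .
\]
The matrix $H(\xi)=\nabla_\zeta^2F(\xi,0)$ is positive semidefinite. It is positive definite if the pairs $(\mu_i,s_i)$ are distinct.
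\end{lemma}

\para{Proof.} At $\zeta=0$, both $q$ and $\pi$ are products. This gives the first identity, and $r=r_1(x)+r_2(v)$ with $r_1=\log(g/\pi_U)$. Optimality of $g$ gives $\E_g[\nabla r_1]=0$ and $\E_g[\nabla^2r_1]=0$. Since $r_1$ is even, also $\E_g[\nabla^3r_1]=0$.

A direction in $\zeta$ corresponds to
\[
\D_i=a_i\cdot\nabla_x+\tfrac12B_i:\nabla_x^2+c_i\cdot\nabla_x\partial_v .
\]
This operator annihilates $r_2$, and its last term annihilates all functions of $x$ alone. Hence $\E_i[\D_ir]=0$ and
\[
\E_i[\D_i^2r]=\tfrac14\,\E_g\big[(B_i:\nabla^2)^2U\big]\ge0 .
\]
By Lemma~\ref{lem:deriv}, the gradient in $\zeta$ vanishes, and the quadratic form $H(\xi)$ is at least $\int(\sum_i\gamma_iS_i)^2q\,dy$.

If this integral is zero, then $\sum_iw_iS_i(x,v)\phi_{\mu_i,s_i}(v)\equiv0$. When the pairs are distinct, Lemma~\ref{lem:indep} applied for each fixed $x$ gives $S_i\equiv0$ for all $i$. So the direction is zero. \pfend

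We now follow the trajectory. Constants may depend on $V$, $N$, $\bar\theta$ and the law of $\omega$, but not on $\e$. Put
\[
L=\log(1/\e),\qquad T=L^{3/2}.
\]
For small $\e$ the trajectory remains in the compact set $\K=\{F_N\le F_N(\bar\theta)+1\}$. By \eqref{eq:M},
\begin{equation}\label{eq:energy}
\int_0^\infty|\nabla F_N(\theta(t))|^2\,dt\le C .
\end{equation}

{\em Step 1. Approach to $\zeta=0$.} The trajectory $\bar\theta(t)$ started at $\bar\theta$ keeps all components equal, and they follow the flow with $N=1$. By Lemma~\ref{lem:transverse}, the product of $g$ with the best Gaussian for $W$ is an equilibrium of that flow. By \eqref{eq:single} it equals $\hat\pi$. So the $\zeta$-part of $\bar\theta(t)$ is at most $Ce^{-\alpha t}$.

The vector field is Lipschitz on $\K$, say with constant $C_1$. Hence $|\theta(t)-\bar\theta(t)|\le C\e\,e^{C_1t}$. At time $t_0=L/(2C_1)$ we obtain $|\zeta(t_0)|\le C\e^c$.

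{\em Step 2. $\zeta$ stays small until time $T$.} At $\zeta=0$ each $\Sigma_i$ is block diagonal. So $M(\xi,0)$ is block diagonal with respect to $(\xi,\zeta)$. Let $M_0(\xi)$ be its $\zeta$-block. By Lemma~\ref{lem:transverse} and Taylor's formula, uniformly on $\K$,
\[
\dot\zeta=-M_0(\xi)H(\xi)\zeta+O\big(|\zeta|\,|\nabla F_N|+|\zeta|^2\big).
\]
The function $Q=\zeta^\top M_0(\xi)^{-1}\zeta$ is comparable to $|\zeta|^2$. Since $H\succeq0$ and $|\dot\xi|\le C|\nabla F_N|$,
\[
\dot Q\le C\big(|\nabla F_N|+|\zeta|\big)\,Q .
\]
By \eqref{eq:energy}, $\int_0^T|\nabla F_N|\,dt\le C\sqrt T$. As long as $t\le T$ and $|\zeta|\le1/T$, Gronwall's inequality therefore gives
\[
|\zeta(t)|\le C\e^c\exp(CL^{3/4}).
\]
The right side is below $1/T$ for small $\e$. By continuity,
\begin{equation}\label{eq:tube}
|\zeta(t)|\le1/T\qquad\text{for all }t\in[t_0,T].
\end{equation}

{\em Step 3. Equilibria on $\zeta=0$.} The critical points in $\K\cap\{\zeta=0\}$ have the form $\theta^j=(\xi^j,0)$ with $\xi^j$ critical for $F^W$. By \ref{A3} they are finite in number. Since $\nabla_\zeta F_N(\xi,0)\equiv0$, the Hessian at $\theta^j$ is block diagonal, with blocks $\nabla^2F^W(\xi^j)$ and $H(\xi^j)$.

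If $\xi^j$ is a local minimizer, both blocks are positive definite by \ref{A3} and Lemma~\ref{lem:transverse}. Then $\theta^j$ is asymptotically stable and has properties 1--3. We call it a {\em trap}. Otherwise the Hessian has a negative eigenvalue, and we call $\theta^j$ a {\em saddle}.

Choose disjoint open balls $O_j$ centered at the $\theta^j$. For a trap, $O_j$ lies in its basin of attraction. For a saddle, $O_j$ lies in the neighborhood of Lemma~\ref{lem:saddle}. Let $O_j'$ be the concentric ball of half the radius. By compactness and \eqref{eq:tube}, for small $\e$ we have $|\nabla F_N(\theta(t))|\ge c$ whenever $t\in[t_0,T]$ and $\theta(t)\notin\bigcup_jO_j'$. By \eqref{eq:energy}, these times have total length at most $C$.

A {\em visit} starts when the trajectory is in the closure of some $O_j'$ and ends when it next leaves $O_j$. The speed is bounded, so a completed visit spends time at least $c$ in $O_j\setminus O_j'$. Hence there are at most $C$ visits during $[t_0,T]$.

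{\em Step 4. Visits to saddles are short.} The divergence of the vector field is bounded on $\K$. By Liouville's formula, $\theta(t)$ has a density bounded by $C\e^{-D}e^{Ct}$.

For a saddle $\theta^j$, an integer $n\ge0$ and $K\ge1$, consider the event that $\theta(t)\in O_j$ for all $t\in[n,K(n+L)]$. By Lemma~\ref{lem:saddle}, its probability is at most
\[
C\exp\big(DL+Cn-c\,[K(n+L)-n]\big).
\]
Fix $K$ so large that this is at most $C\e\,e^{-n}$. Summing over $j$ and $n$, we see that with probability at least $1-C\e$ none of these events occurs. A visit to a saddle that starts at time $t$ then ends by time $K(t+1+L)$.

\para{Completion of the Proof.} Suppose none of the events of Step~4 occurs, and the trajectory visits no trap during $[t_0,T]$. This interval then consists of at most $C$ visits to saddles and gaps of total length at most $C$. Starting from $t_0\le CL$ and iterating the bound of Step~4 gives $T\le CL$. This is false for small $\e$. So the trajectory visits a trap and converges to it.

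The assertion $\min F_N\to0$ is proved independently in Proposition~\ref{prop:penalty}. \pfend

\section{Examples: Learned Weights and Penalized Covariances}\label{sec:examples}

\subsection{Learned Weights}

One may hope to remove the traps by optimizing the weights as well. This does not succeed, and here no genericity is needed.

\begin{corollary}\label{cor:weights}
Assume \ref{A1} and \ref{A4}, and suppose $e^{-W}$ is not proportional to a finite Gaussian mixture. For every $N$, the function $\KL(\sum_{i\le N}w_i\phi_i\|\pi)$ of the weights, means and covariances has a local minimizer with value at least $\Delta$. Its weights are positive and its components are distinct.
\end{corollary}

\para{Proof.} Consider the one-dimensional problem for $W$ over mixtures with at most $N$ components. A minimizing sequence has bounded second moments. Along a subsequence the weights converge, and each component with positive limiting weight converges to a Gaussian or a point mass. Since $\KL$ is weakly lower semicontinuous, no point mass occurs and the limit $q^*$ is a minimizer.

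The log-ratio $r$ of $q^*$ to the target is nonconstant. So a suitable narrow Gaussian $\phi$ has $\int r\phi<\int rq^*$. Then $(1-t)q^*+t\phi$ has smaller divergence for small $t>0$. Consequently $q^*$ already uses $N$ distinct components with positive weights. Let $(w^*,\xi^*)$ be its parameters.

By Lemma~\ref{lem:transverse} and continuity of $\nabla_\zeta^2F$, for all $(w,\xi,\zeta)$ near $(w^*,\xi^*,0)$,
\[
F(w,\xi,\zeta)\ge F(w,\xi,0)\ge F(w^*,\xi^*,0)\ge\Delta .
\]
\pfend

An explicit example is $V(y)=\sum_{j=1}^d(y_j^2/2+\delta\cos y_j)$ with $0<\delta<1$. Here $e^{-W}$ is an entire function of infinite order, so it is not a multiple of a finite Gaussian mixture.

\subsection{Penalized Covariances}

Inequality \eqref{eq:main} suggests a remedy that does work, namely to favor narrow kernels. For $\tau>0$ define
\[
F_{N,\tau}=F_N+\frac\tau{2N}\sum_{i=1}^N\big(\tr\Sigma_i-\tau\log\det\Sigma_i\big).
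\]

\begin{proposition}\label{prop:penalty}
Assume \ref{A1} and \ref{A2}, in any dimension. Fix $\tau>0$. For any sequence of local minimizers of $F_{N,\tau}$,
\[
\limsup_{N\to\infty}\FI\le(2+\beta^2)\,\tau d .
\]
In particular, $\min F_N\to0$.
\end{proposition}

\para{Proof.} Let $P$ and $P'$ be the averages of $\tr\Sigma_i$ and $\tr\Sigma_i^{-1}$. With $Z_i=\Sigma_i^{-1/2}(y-m_i)$, put
\[
\nu=\frac1N\sum_i\E_i\big[\gamma_i|Z_i|^2\big]\le d .
\]
The first-order conditions are $\E_i[\nabla r]=0$ and $\E_i[\nabla^2r]=\tau^2\Sigma_i^{-1}-\tau I$. Integration by parts gives $\int\nabla q\cdot\nabla r=\tau d-\tau^2P'$. As in Lemma~\ref{lem:mk}, $\int\nabla V\cdot\nabla r\;q\le\beta\sqrt{P\FI}$. These two integrals sum to $\FI$, so
\begin{equation}\label{eq:pen1}
\FI+2\tau^2P'\le2\tau d+\beta^2P .
\end{equation}

Next apply \eqref{eq:second} to a displacement of the single mean $m_i$ along each column of $\Sigma_i^{1/2}$, and sum over the columns. Local minimality gives $\tr(\Sigma_i\E_i[\nabla^2r])+\E_i[\gamma_i|Z_i|^2]\ge0$. Averaging over $i$ yields
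\begin{equation}\label{eq:pen2}
P\le\tau d+\nu/\tau .
\end{equation}
Thus $P$, $P'$ and $\FI$ are bounded uniformly in $N$. Expanding the square in $\FI$ shows that $\int|\nabla V|^2q\le\FI+2\beta d$. By \ref{A2}, the second moment of $q$ is bounded too.

If $\tr\Sigma_i^{-1}\le R$, then $\phi_i\le R^{d/2}$. Treat the other components, and the region $|y|>R$, by Markov's inequality. Since $\sum_i\gamma_i=1$, we get
\[
\frac1N\sum_i\E_i[\gamma_i]\le\frac{P'}R+\frac C{R^2}+\frac{CR^{3d/2}}N .
\]
Let $N\to\infty$ and then $R\to\infty$. The left side tends to zero, and so does $\nu$ by the Cauchy--Schwarz inequality. Now \eqref{eq:pen1} and \eqref{eq:pen2} give the stated bound.

The penalty is bounded below, so $F_{N,\tau}$ has a minimizer by Lemma~\ref{lem:deriv}. By \eqref{eq:lsi}, $\limsup_N\min F_N\le C\tau$ for every $\tau>0$, with $C$ independent of $\tau$. \pfend

\section{Discussion}

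Adding components removes the bad local minima of Gaussian mixture variational inference for all smooth confining targets if and only if $d=1$. In higher dimensions, strong log-concavity guarantees convergence to the best single Gaussian, but it gives no comparable guarantee for mixtures. From a nearly collapsed start, the flow can spend all of its components on one direction.

Three questions are not resolved here. Theorem~\ref{thm:line} rests on compactness and gives no rate for $\eta_N$. Theorem~\ref{thm:trap} lets $\e\to0$ at fixed $N$, so it does not decide what happens when $N\to\infty$ under a fixed, dispersed initialization. Finally, the traps are robust for each $N$, but our targets that are trapped for all $N$ at once have a product form. Whether generic targets in dimension $d\ge2$ retain bad local minima as $N\to\infty$ remains open.

\begin{thebibliography}{99}

\bibitem{LCB22} M.~Lambert, S.~Chewi, F.~Bach, S.~Bonnabel, and P.~Rigollet, ``Variational inference via Wasserstein gradient flows,'' in {\em NeurIPS}, 2022, arXiv:2205.15902.

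\bibitem{HKDM24} T.~Huix, A.~Korba, A.~Durmus, and E.~Moulines, ``Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians,'' in {\em ICML}, 2024, arXiv:2406.04012.

\bibitem{PLK25} M.~Petit-Talamon, M.~Lambert, and A.~Korba, ``Variational inference with mixtures of isotropic Gaussians,'' in {\em NeurIPS}, 2025, arXiv:2506.13613.

\bibitem{KY20} V.~Krishnamurthy and G.~Yin, ``Multi-kernel passive stochastic gradient algorithms and transfer learning,'' arXiv:2008.10020, 2020.

\bibitem{CB18} L.~Chizat and F.~Bach, ``On the global convergence of gradient descent for over-parameterized models using optimal transport,'' in {\em NeurIPS}, 2018.

\bibitem{SGL24} R.~Soletskyi, M.~Gabri\'e, and B.~Loureiro, ``A theoretical perspective on mode collapse in variational inference,'' arXiv preprint, 2024.

\bibitem{JZB16} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J. Wainwright, and M.~I. Jordan, ``Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences,'' in {\em NeurIPS}, 2016, arXiv:1609.00978.

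\bibitem{ZXFD25} M.~Zhou, W.~Xu, M.~Fazel, and S.~S. Du, ``Global convergence of gradient EM for over-parameterized Gaussian mixtures,'' arXiv:2506.06584, 2025.

\bibitem{BB26} A.~Balanov and T.~Bendory, ``Global convergence of EM for univariate Gaussian mixtures with free weights,'' arXiv:2612.34252, 2026.

\bibitem{FAA02} K.~Fukumizu, S.~Akaho, and S.~Amari, ``Critical lines in symmetry of mixture models and its application to component splitting,'' in {\em NeurIPS}, 2002.

\bibitem{HN16} N.~Ho and X.~Nguyen, ``Convergence rates of parameter estimation for some weakly identifiable finite mixtures,'' {\em Ann. Statist.}, vol.~44, 2016.

\bibitem{Ang88} S.~Angenent, ``The zero set of a solution of a parabolic equation,'' {\em J. Reine Angew. Math.}, vol.~390, 1988.

\bibitem{JGN17} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, and M.~I. Jordan, ``How to escape saddle points efficiently,'' in {\em ICML}, 2017.

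\bibitem{LLL21} Z.~Li, Y.~Luo, and K.~Lyu, ``Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning,'' in {\em ICLR}, 2021.

\bibitem{CGW10} P.~Cattiaux, A.~Guillin, and L.~Wu, ``A note on Talagrand's transportation inequality and logarithmic Sobolev inequality,'' {\em Probab. Theory Related Fields}, vol.~148, 2010.

\bibitem{Llo79} N.~G. Lloyd, ``Remarks on generalising Rouch\'e's theorem,'' {\em J. London Math. Soc.}, vol.~20, 1979.

\bibitem{GP74} V.~Guillemin and A.~Pollack, {\em Differential Topology}. Prentice-Hall, 1974.

\end{thebibliography}

\end{document}
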